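# Learning over Networks under Subspace Constraints: The Price of Hermitian Combination Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nassif, Vlaski, and Sayed showed that distributed learning under subspace constraints attains the centralized steady-state error as the step-size tends to zero. They designed the combination matrix within the Hermitian class. We determine how large the step-size can be, and how much this restriction loses. We consider quadratic costs with identity Hessians, white gradient noise, and tasks that lie in the subspace. Let $\eta_1$ measure how well neighborhoods can detect a violation of the constraint. On every network, near-centralized performance requires $\mu=O(\eta_1)$ for Hermitian matrices and $\mu=O(\eta_1^{2/3})$ for arbitrary ones. We attain the second bound, up to a factor polynomial in the number of agents $N$ and the subspace dimension $P$, on every connected network whose agents have at least $5N^3P$ coordinates. The construction uses a non-normal matrix with large weights, and such weights are necessary. For bandlimited tasks on dense toroidal networks of scalar agents, we obtain the exact limiting error of the best matrix in each class at exponentially small step-sizes. The two performance curves differ by a factor of exactly $3/2$ in the exponent of the step-size.

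## I. Introduction

In multitask inference over networks, agents estimate different but related parameters. The model in [1], [2] expresses the relation through a subspace. Each of $N$ agents has a cost $J_k$ and a parameter $w_k\in\mathbb R^{M_k}$. With $w=\mathrm{col}\{w_k\}$ and $M=\sum_kM_k$, the network seeks
$$
w^o=\arg\min_{w\in\mathcal R(\mathcal U)}\ \sum_{k=1}^NJ_k(w_k),\tag{1}
$$
where $\mathcal U\in\mathbb R^{M\times P}$ has orthonormal columns and $P<M$. The strategy studied there is
$$
\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\mu\widehat{\nabla J_k}(\boldsymbol w_{k,i-1}),\qquad
\boldsymbol w_{k,i}=\sum_{\ell\in\mathcal N_k}A_{k\ell}\boldsymbol\psi_{\ell,i}.\tag{2}
$$
Here $\mathcal N_k$ is the neighborhood of $k$, including $k$, in an undirected graph. We call a block matrix *local* if its $(k,\ell)$ block vanishes for $\ell\notin\mathcal N_k$. We call $\mathcal A=[A_{k\ell}]$ *admissible* if it is local and
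$$
\mathcal A\mathcal U=\mathcal U,\qquad \mathcal U^\top\mathcal A=\mathcal U^\top,\qquad \rho(\mathcal A-\mathcal P)<1,\tag{3}
$$
where $\mathcal P=\mathcal U\mathcal U^\top$. The centralized strategy is (2) with $\mathcal A$ replaced by $\mathcal P$. Our data are real, so Hermitian means symmetric.

The main result of [2] is that every admissible matrix gives the centralized mean-square deviation (MSD) to first order in $\mu$. The first-order expression does not involve $\mathcal A$. It therefore cannot say how small $\mu$ must be, and the simulations in [2] show a gap of about 2 dB at $\mu=10^{-2}$. Nor can it say whether anything is lost in [2, Sec. III], where $\mathcal A$ is required to be Hermitian so that its design is a convex problem.

We address both questions. Section II introduces a number $\eta_1$ that depends only on the graph and the subspace. For a quadratic model, we show that near-centralized performance requires
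$$
\mu\le4\eta_1\quad\text{(Hermitian matrices)},\qquad \mu\le(4\eta_1)^{2/3}\quad\text{(all matrices)}.\tag{4}
$$
Section III shows that the second bound is tight, up to a factor polynomial in $N$ and $P$, for every connected graph and every subspace, provided that the local dimensions $M_k$ are large enough. Section IV treats scalar agents with bandlimited tasks, a periodic counterpart of the application simulated in [2], and computes the limiting performance of both classes.

Conditions (3) appear in the work on distributed projection in [3] and are also used in [4]. The bias-corrected strategy in [5] is analyzed for symmetric matrices and small step-sizes. Feasibility and finite-time projection are studied in [6]–[8], with asymmetric weights allowed in [7], [8]. For consensus, symmetric weights that minimize a steady-state deviation are designed in [9], and limits on local feedback under a bound on control effort are derived in [10]. To our knowledge, none of these works determines the best error of (2) over all admissible matrices at a given step-size.

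The closest known gain from asymmetry is the lifting of Markov chains, which can reduce a mixing time to roughly its square root but no further [11], [12]. That limit concerns stochastic matrices. Conditions (3) allow large weights of either sign, and we give a four-agent example in which the critical step-size is raised to its cube root or better.

## II. Stochastic performance analysis

### A. Modeling assumptions

**Assumption 1** (Costs and gradient noise). *The costs are $J_k(w_k)=\frac12\|w_k-w_k^o\|^2$ with $w^o\in\mathcal R(\mathcal U)$. The approximate gradients are $\nabla J_k-\boldsymbol s_{k,i}$. The vectors $\boldsymbol s_i=\mathrm{col}\{\boldsymbol s_{k,i}\}$ are independent over time, with zero mean and covariance $\sigma^2I_M$, $\sigma>0$. The initial state is deterministic and $0<\mu<1$.*

This is a special case of the setting of [2]. Let $\mathcal D=\mathcal A-\mathcal P$ and $q=(1-\mu)^2$. The error $\widetilde{\boldsymbol w}_i=w^o-\boldsymbol w_i$ obeys
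$$
\widetilde{\boldsymbol w}_i=(1-\mu)\mathcal A\widetilde{\boldsymbol w}_{i-1}-\mu\mathcal A\boldsymbol s_i .
$$
By (3), $\mathcal P\mathcal D=\mathcal D\mathcal P=0$, so $\|\mathcal A^i\|_F^2=P+\|\mathcal D^i\|_F^2$ for $i\ge1$. It follows that
$$
\lim_{i\to\infty}\frac1N\mathbb E\|\widetilde{\boldsymbol w}_i\|^2=\frac{\mu\sigma^2}{(2-\mu)N}\big(P+\Xi(\mathcal A,\mu)\big),\tag{5}
$$
where
$$
\Xi(\mathcal A,\mu)\triangleq(1-q)\sum_{i\ge0}q^i\|\mathcal D^{i+1}\|_F^2.\tag{6}
$$
The centralized strategy has $\Xi=0$, so the ratio of distributed to centralized error is $1+\Xi/P$. We may read $\Xi$ as the number of extra dimensions in which the network retains noise. We shall often use $\mu\le1-q\le2\mu$.

Let $\Xi^\star(\mu)$ be the infimum of (6) over admissible matrices. Let $\Xi_H^\star(\mu)$ be the infimum over Hermitian admissible matrices. The *critical step-sizes* are
$$
\mu^\star=\sup\{\mu:\Xi^\star(\mu)\le\tfrac14\},\qquad \mu_H^\star=\sup\{\mu:\Xi_H^\star(\mu)\le\tfrac14\},\tag{7}
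$$
with $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

### B. Local detection of constraint violations

Let $\Pi_k$ be the orthogonal projector onto the vectors that are supported on $\mathcal N_k$ and orthogonal to $\mathcal R(\mathcal U)$. Then $\|\Pi_kx\|$ is the distance from $x$ to $\mathcal R(\mathcal U)$ after both are restricted to $\mathcal N_k$. Define
$$
\mathcal T\triangleq\sum_{k=1}^N\Pi_k,\qquad 0\le\mathcal T\le NI .\tag{8}
$$
This matrix vanishes on $\mathcal R(\mathcal U)$. We write its eigenvalues on $\mathcal R(\mathcal U)^\perp$ as $\eta_1^2\le\dots\le\eta_{M-P}^2$, with $\eta_n\ge0$. A small $\eta_1$ means that some vector far from the subspace looks almost feasible in every neighborhood. Matrices of the form (8) are used in tangent space alignment [13], and the condition $\eta_1>0$ is the analogue of neighborhood affine rigidity [14].

**Lemma 1** (Local matrices). *If $\mathcal L$ is local and $\mathcal L\mathcal U=0$, then $\|\mathcal Lx\|^2\le\|\mathcal L\|^2\,x^\top\mathcal Tx$ for every $x$.*

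*Proof.* The $k$-th block row of $\mathcal L$ satisfies $\mathcal L_k=\mathcal L_k\Pi_k$. Hence $\|\mathcal L_kx\|\le\|\mathcal L\|\,\|\Pi_kx\|$. Square and sum over $k$. ∎

### C. Limits on mean-square-error performance

**Theorem 1** (Lower bound). *Under Assumption 1, for every network, every admissible $\mathcal A$, and $1\le n\le M-P$,*
$$
\Xi(\mathcal A,\mu)\ge n\left(1-\frac{\|I-\mathcal A\|\,\eta_n}{\mu}\right)_+^2,\tag{9}
$$
*and*
$$
\Xi(\mathcal A,\mu)\ge n\left(1-\frac{2\sqrt n\,\eta_n}{\mu^{3/2}}\right)_+^2.\tag{10}
$$

*Proof.* See Appendix A. ∎

A Hermitian admissible matrix has $\|I-\mathcal A\|\le2$. Taking $n=1$ therefore gives $\mu^\star_H\le4\eta_1$ and $\mu^\star\le(4\eta_1)^{2/3}$, which is the precise form of (4).

Bound (9) leaves room for matrices of large norm. Such matrices amplify the gradient noise, and (10) shows that norms beyond the order of $\mu^{-1/2}$ cannot help.

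## III. Finding a combination matrix $\mathcal A$

**Assumption 2** (Local dimensions). *The graph is connected, $\eta_1>0$, and $M_k\ge5N^3P$ for every $k$.*

By Lemma 1 applied to $I-\mathcal A$, the condition $\eta_1>0$ is necessary for an admissible matrix to exist. The condition on $M_k$ is a restriction. In Section IV we meet it by grouping scalar agents.

**Theorem 2** (Matching construction). *Let Assumptions 1 and 2 hold, and set $\Lambda=10^6N^7P$.*

*(a) There is an admissible matrix, independent of $\mu$, such that*
$$
\sum_{i\ge1}\|\mathcal D^i\|_F\le\Lambda\eta_1^{-2/3},\qquad\sum_{i\ge1}\|\mathcal D^i\|_F^2\le\Lambda\eta_1^{-2/3}.\tag{11}
$$

*(b) For every $\mu\in(0,1)$ and $1\le n\le M-P$,*
$$
\Xi^\star(\mu)\le n-1+\Lambda\mu\,\eta_n^{-2/3}.\tag{12}
$$

*Proof.* The matrix is constructed below and analyzed in Appendix B. ∎

Bounds (10) and (12) say that the best network retains one extra dimension of noise for each $\eta_n$ below $\mu^{3/2}$, up to polynomial factors in that threshold. In particular, under Assumptions 1 and 2,
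$$
\boxed{\ \frac{\eta_1^{2/3}}{4\Lambda}\le\mu^\star\le(4\eta_1)^{2/3},\qquad\mu_H^\star\le4\eta_1.\ }\tag{13}
$$
The Hermitian restriction thus loses on every such instance with sufficiently small $\eta_1$.

### A. Construction

Let $X_k\subset\mathbb R^{M_k}$ be the column space of the $k$-th block of $\mathcal U$, and let $X=\bigoplus_kX_k$. Then $\mathcal R(\mathcal U)\subset X$ and $\dim X\le NP$.

Each $\Pi_k$ preserves $X$. Indeed, it is the coordinate projector onto $\mathcal N_k$ minus the projector onto the restriction of $\mathcal R(\mathcal U)$, and that restriction lies in $X$. We may therefore define
$$
\mathcal C:X\to Y\triangleq X^N,\qquad\mathcal Cx=\mathrm{col}\{\Pi_kx\}_{k=1}^N .
$$
It satisfies $\mathcal C^\top\mathcal C=\mathcal T|_X$.

Choose a rooted spanning tree of depth $h\le N-1$, and set $m=2h+2\le2N$. Write $x$ for the component of the network state in $X$. In the remaining coordinates we store registers
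$$
y_0,\dots,y_h,\ u_0,\dots,u_h\in X,\qquad r_0,\dots,r_h,\ p_0,\dots,p_h\in Y .
$$
Each register has $N$ components, indexed by the agents. Component $k$ of a register with subscript $a$ is stored at the $a$-th ancestor of $k$, where the root is its own parent. Thus subscript $0$ places it at agent $k$, and subscript $h$ places it at the root.

Every component stored at agent $\ell$ receives its own orthonormal coordinates in $X_\ell^\perp$. There is room because $P+m(NP+N^2P)\le5N^3P$. Unused coordinates are mapped to zero.

For a gain $K>0$, let $\mathcal A$ be the map
$$
\begin{aligned}
x^+&=x-K\mathcal C^\top p_0,\\
y_0^+&=y_0+K\mathcal C^\top p_0+u_0,\\
r_0^+&=K\mathcal C(x+y_0),\\
y_a^+&=y_{a-1},\quad r_a^+=r_{a-1},\quad u_{a-1}^+=u_a,\quad p_{a-1}^+=p_a\qquad(1\le a\le h).
\end{aligned}\tag{14}
$$
The root computes $(u_h^+,p_h^+)$ as a linear function of $(y_h,r_h)$, specified next. Every operation is local. Since $\mathcal C\mathcal U=0$, the two equalities in (3) hold.

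Take an orthonormal eigenbasis of $\mathcal T|_X$. To an eigenvector $v$ with eigenvalue $\eta^2>0$, associate the unit vector $\mathcal Cv/\eta\in Y$. The coefficients of the registers along these two vectors form a *mode* of dimension $2m+1$. On this mode, $K\mathcal C$ and $K\mathcal C^\top$ act as the scalar $\phi=K\eta$. The root applies one of two rules to each mode:
$$
\text{active:}\qquad u_h^+=-\frac\kappa\phi\,r_h,\qquad p_h^+=-\frac\kappa\phi\,y_h,\qquad\kappa=\frac{\min\{1,\phi\}}{4m};\tag{15}
$$
$$
\text{passive:}\qquad u_h^+=-\frac{y_h}{4m},\qquad p_h^+=\epsilon\,r_h.\tag{16}
$$
Here $\epsilon>0$ is small. For $v\in\mathcal R(\mathcal U)$ there is no associated vector in $Y$, and we use $u_h^+=-y_h/(4m)$. On the orthogonal complement of the range of $\mathcal C$, we use $p_h^+=0$.

The register $y_0$ is what makes the large gain usable. Both reading from $x$ and writing to $x$ have gain $K$. Noise that was written and then read would be amplified by $K^2$. In (14), each write is recorded with the opposite sign in $y_0$, and only $x+y_0$ is read, so this path cancels. The device resembles the internal model in a Smith predictor [15].

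With this cancellation, the noise energy is of order $K^2$ and the slowest mode has lifetime of order $1/(K\eta_1)$. The two balance at $K=\eta_1^{-1/3}$. By (9), any matrix with $\Xi\le1/4$ has $\|I-\mathcal A\|\ge\mu/(2\eta_1)$. Weights of this order are therefore necessary when $\mu$ is of order $\eta_1^{2/3}$.

### B. A network of four agents

Consider the path $1-2-3-4$ with $M_k=320$ and $P=1$. Let $e\in\mathbb R^{320}$ be a unit vector, let $0<\varepsilon\le1$, and let the subspace be spanned by $u=\mathrm{col}\{e,\varepsilon e,\varepsilon e,e\}$. We claim that
$$
\mu^\star=\Theta(\varepsilon^{2/3}),\qquad\mu_H^\star\le6\varepsilon^2.\tag{17}
$$

The vector $v=\mathrm{col}\{e,\varepsilon e,-\varepsilon e,-e\}$ is orthogonal to $u$. It satisfies $v^\top\mathcal Tv\le8\varepsilon^2$ and $\|v\|^2\ge2$, so $\eta_1\le2\varepsilon$.

For the reverse bound, note that $\mathcal T\ge I$ on $X^\perp$. Identify $X$ with $\mathbb R^4$, and put $a=\varepsilon x_1-x_2$, $b=x_2-x_3$, and $c=x_3-\varepsilon x_4$. The projectors $\Pi_1,\Pi_2,\Pi_4$ give $x^\top\mathcal Tx\ge(a^2+b^2+c^2)/2$. Moreover,
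$$
\|x-x_1u\|^2=a^2+(a+b)^2+\frac{(a+b+c)^2}{\varepsilon^2}\le\frac6{\varepsilon^2}(a^2+b^2+c^2).
$$
Hence $\eta_1^2\ge\varepsilon^2/12$, and (13) gives the first claim.

Now let $\mathcal A$ be Hermitian and admissible. Split $u=u'+u''$ between agents $\{1,2\}$ and $\{3,4\}$. Since $v=2u'-u=u-2u''$,
$$
v^\top(I-\mathcal A)v=-4u'^\top(I-\mathcal A)u''=4\varepsilon^2e^\top A_{23}e\le4\varepsilon^2 .
$$
Thus $\mathcal D$ has an eigenvalue $\lambda\ge1-2\varepsilon^2$. Its contribution to (6) is
$$
1-\frac{1-\lambda^2}{1-q\lambda^2}\ge1-\frac{4\varepsilon^2}\mu ,
$$
which proves the second claim.

### C. More general costs

The cancellation in (14) does not depend on the Hessians being equal.

**Theorem 3** (Strongly convex costs). *Let Assumption 2 hold, let $\mathcal A$ be the matrix of Theorem 2(a), and put $a=\Lambda\eta_1^{-2/3}$. In Assumption 1, replace the costs by twice continuously differentiable functions with $0<\nu I\le\nabla^2J_k\le\delta I$ and $\nabla J_k(w_k^o)=0$. Let $\chi=\delta/\nu$, and let $\boldsymbol w_i^c$ be the centralized iterate driven by the same noise. If $\mu\le1/(4\chi\delta a)$, then*
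$$
\limsup_{i\to\infty}\mathbb E\|\boldsymbol w_i-\boldsymbol w_i^c\|^2\le72\chi^2\delta a\mu\ \liminf_{i\to\infty}\mathbb E\|w^o-\boldsymbol w_i^c\|^2 .\tag{18}
$$

*Proof.* See Appendix C. ∎

## IV. Inference under smoothness

Place $N=L^d$ scalar agents on the torus $\mathbb Z_L^d$. Fix $0<\alpha<1$, and connect agents whose Euclidean distance on the torus is at most $\alpha L/2$. Let $\mathcal R(\mathcal U)$ consist of the real signals whose frequencies satisfy $\|j\|_\infty\le R$, so that $P=(2R+1)^d$. For $d=1$, this is the span of the $P$ smoothest eigenvectors of the cycle Laplacian.

Set $c=\sin(\pi\alpha/2)$ and
$$
E(t)\triangleq\sup_{v\ge0}\left\{\operatorname{arsinh}\frac{\sinh v}{c}-tv\right\},\qquad1\le t\le1/c.\tag{19}
$$
The first term in the braces has derivative $\cosh v/\sqrt{c^2+\sinh^2v}$, which decreases from $1/c$ to $1$. For $1<t<1/c$, the maximizer therefore satisfies $\sinh^2v=(1-c^2t^2)/(t^2-1)$, and
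$$
E'(t)=-v=-\operatorname{artanh}\frac{\sqrt{1-c^2t^2}}{t\sqrt{1-c^2}}.\tag{20}
$$
Thus $E$ decreases continuously from $E(1)=\log(1/c)$ to $E(1/c)=0$. Let $G$ be its inverse, extended by $G(s)=1$ for $s\ge\log(1/c)$.

**Theorem 4** (Exact limiting performance). *Let Assumption 1 hold, and fix $d$, $\alpha$, and $s>0$. Suppose that $R\to\infty$, $R/L\to0$, $\log L=o(R)$, and $\mu=e^{-2sR+o(R)}$. Then the optimal ratios of distributed to centralized error satisfy*
$$
1+\frac{\Xi_H^\star(\mu)}P\longrightarrow G(s)^d,\qquad1+\frac{\Xi^\star(\mu)}P\longrightarrow G(3s/2)^d.\tag{21}
$$

*Proof.* See Appendices D–F. ∎

On the exponential scale, the ratio reaches one at $\mu=c^{2R}$ for Hermitian matrices and at $\mu=c^{4R/3}$ for arbitrary matrices. Taking $v=1$ in (19) gives $E(t)\ge\log(1/c)-t$. Hence, at the larger of these two step-sizes, the limiting Hermitian ratio is at least $(\frac13\log\frac1c)^d$. This loss is unbounded as $\alpha\to0$.

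The endpoint $t=1/c$ corresponds to the bound of Adcock and Huybrechs on the resolution of Fourier extensions [16]. Our proof also uses two classical tools, Faber expansions and the discretization of logarithmic potentials (see [17] for the latter). The required estimates are proved in the appendices.

## V. Conclusion

For the quadratic model, and with large enough local dimensions, the critical step-size of (2) is $\eta_1^{2/3}$ up to a factor polynomial in $N$ and $P$. Hermitian matrices cannot exceed $4\eta_1$. For bandlimited tasks on dense toroidal networks, we determined the limiting performance of both classes.

The lower bounds concern fixed matrices that satisfy (3) exactly. They do not cover designs that accept a bias. We have not optimized the factor $\Lambda$ or the bound on $M_k$, nor studied the effect of rounding the weights in (14).

## Appendix A. Proof of Theorem 1

We may assume $\Xi<n$. Let $\overline{\mathcal D}=(1-q)\sum_{i\ge0}q^i\mathcal D^{i+1}$. By convexity, $\|\overline{\mathcal D}\|_F^2\le\Xi<n$. The identity $\overline{\mathcal D}(I-q\mathcal D)=(1-q)\mathcal D$ can be rewritten as
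$$
I=\overline{\mathcal D}+\Big(I+\frac q{1-q}\overline{\mathcal D}\Big)(I-\mathcal D).\tag{22}
$$
Let $V$ have as columns orthonormal eigenvectors of $\mathcal T$ in $\mathcal R(\mathcal U)^\perp$ for $\eta_1^2,\dots,\eta_n^2$. Then $(I-\mathcal D)V=(I-\mathcal A)V$. By Lemma 1, this matrix has spectral norm at most $\beta\triangleq\|I-\mathcal A\|\eta_n$.

Multiply (22) by $V$ and take Frobenius norms:
$$
\sqrt n\le\sqrt\Xi+\sqrt n\,\beta+\frac q{1-q}\sqrt n\,\beta\le\sqrt\Xi+\frac{\sqrt n\,\beta}\mu .
$$
This is (9).

The first term of (6) gives $\mu\|\mathcal D\|_F^2\le\Xi<n$. Therefore $\|I-\mathcal A\|\le1+\|\mathcal D\|\le2\sqrt{n/\mu}$, and (10) follows. ∎

## Appendix B. Proof of Theorem 2

We need a standard property of delayed feedback.

**Lemma 2** (Delayed integrator). *Let $\ell\ge1$ and $0<\kappa\le1/(4\ell)$. Let $g(i)=0$ for $i<0$, $g(0)=1$, and $g(i+1)=g(i)-\kappa g(i-\ell)$ for $i\ge0$. Then $\|g\|_\omega\le\kappa^{-1/\omega}$ for $\omega\in\{1,2\}$.*

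*Proof.* We show by induction that $g(i+1)\ge\frac\ell{\ell+1}g(i)>0$. The preceding instances give $g(i-\ell)\le(1+1/\ell)^\ell g(i)$. Since $(1+1/\ell)^{\ell+1}\le4$, we obtain $\kappa g(i-\ell)\le g(i)/(\ell+1)$, as required. Thus $0<g(i)\le1$ for $i\ge0$. Summing the recursion gives $\kappa\sum_ig(i)\le1$. ∎

The decomposition in Section III-A is orthogonal and invariant under $\mathcal A$. We bound each block $\mathsf M$ by following the trajectory that starts from a coordinate unit vector. All sequences are zero at negative times, and $\omega\in\{1,2\}$.

**Active modes.** Put $z=x+y_0$ and $\bar\phi=\max\{1,\phi\}$. Following the shifts in (14) and (15) gives
$$
u_0(i)=-\kappa z(i-m)+e(i),\qquad p_0(i)=-\frac\kappa\phi\,y_0(i-m+1)+e'(i).
$$
The sequences $e,e'$ account for the initial contents of the shift registers. Each has at most one nonzero entry, of modulus at most one. Consequently,
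$$
\begin{aligned}
z(i+1)&=z(i)-\kappa z(i-m)+e(i),\\
y_0(i+1)&=y_0(i)-\kappa y_0(i-m+1)+\phi e'(i)+u_0(i).
\end{aligned}
$$
Only one initial coordinate is nonzero, so $|z(0)|+\|e\|_1\le1$ and $|y_0(0)|+\phi\|e'\|_1\le\bar\phi$. Lemma 2 and Young's inequality yield, in turn,
$$
\|z\|_\omega\le\kappa^{-1/\omega},\qquad\|u_0\|_1\le2,\qquad\|y_0\|_\omega\le3\bar\phi\,\kappa^{-1/\omega}.
$$
We have $x=z-y_0$. Every remaining register is a delayed copy of $\phi z$ or $y_0$, multiplied by a factor of modulus at most one, plus at most one initial entry. So every coordinate sequence has $\ell_\omega$ norm at most $4\bar\phi\kappa^{-1/\omega}$. Summing over the $(2m+1)^2$ entries gives
$$
\sum_{i\ge0}\|\mathsf M^i\|_F^\omega\le(2m+1)^2\frac{16\bar\phi^2}\kappa\le400m^3\max\{\phi^2,\phi^{-1}\}.\tag{23}
$$
In particular, the block is stable.

**Blocks with no gain.** For $v\in\mathcal R(\mathcal U)$, the coordinate $x$ is constant and decoupled, and it belongs to $\mathcal P$. By Lemma 2, each of the other $m^2$ entries has $\ell_\omega$ norm at most $1+(4m)^{1/\omega}$. These entries contribute at most $9m^3$ to $\sum_i\|\mathcal D^i\|_F^\omega$.

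Each direction in $Y$ orthogonal to the range of $\mathcal C$ gives two nilpotent shifts, which contribute at most $m^2$. The total contribution of these stable blocks is at most
$$
9m^3P+m^2N^2P\le76N^4P.\tag{24}
$$

**Proof of (a).** Make every mode with $\eta>0$ active, and take $K=\eta_1^{-1/3}$. Since $\eta_1\le\eta\le\sqrt N$, we have $1\le\max\{\phi^2,\phi^{-1}\}\le NK^2$. There are at most $NP$ modes. By (23) and (24), both sums in (11) are at most $4000N^5PK^2$. This also gives $\rho(\mathcal D)<1$.

**Passive modes.** Suppose $0<\phi\le1$, and first take $\epsilon=0$ in (16).

If the initial coordinate is $x$, then $x\equiv1$, every $r_a$ takes values in $\{0,\phi\}$, and all other registers vanish.

For any other initial coordinate, $|x(i)|\le\phi$, and Lemma 2 gives $\|y_0\|_2\le2\sqrt m$. Every coordinate is then the sum of a sequence bounded by $\phi$ and a sequence of $\ell_2$ norm at most $3\sqrt m$.

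The contribution of the mode to (6) is therefore at most
$$
1+m\phi^2+2m(2m+1)(2\phi^2+36\mu m)\le1+11m^2\phi^2+180m^3\mu.\tag{25}
$$

At $\epsilon=0$ the block has a simple eigenvalue at one, and its other eigenvalues lie in the open unit disc. For general $\epsilon$, put $\kappa_0=1/(4m)$. Eliminating the shift registers shows that every nonzero eigenvalue satisfies
$$
(\lambda-1)(\lambda-1+\kappa_0\lambda^{1-m})+\epsilon\phi^2\kappa_0\lambda^{1-2m}=0 .
$$
The root near one is $1-\epsilon\phi^2+O(\epsilon^2)$. Hence the block is stable for all small $\epsilon>0$. Because $q<1$, the sum (6) is continuous at $\epsilon=0$. We may thus use (25) to bound the infimum over admissible matrices.

**Proof of (b).** Take $K=\eta_n^{-1/3}$ and $\theta=800m^3\mu$. Make a mode passive if $\phi\le\min\{1,\theta\}$, and active otherwise. By (23), (25), and $1-q\le2\mu$, a mode of either kind contributes at most
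$$
\min\{1,\theta/\phi\}+\theta\phi^2+12m^2\theta .
$$
At most $n-1$ modes have $\eta<\eta_n$. For the others, $\theta/\phi\le\theta K^2$. Also $\phi^2\le NK^2$ and $1\le NK^2$. Including (24), we obtain
$$
\Xi^\star(\mu)\le n-1+NP\theta\,(K^2+NK^2+48N^2)+152N^4P\mu\le n-1+\Lambda\mu K^2 .\qquad∎
$$

## Appendix C. Proof of Theorem 3

Write $|\!|\!|\boldsymbol v|\!|\!|=(\mathbb E\|\boldsymbol v\|^2)^{1/2}$ and $J=\sum_kJ_k$. Since $a\ge1$, we have $\mu\delta\le1$. On $\mathcal R(\mathcal U)$, a projected gradient step multiplies distances by a factor between $1-\mu\delta$ and $1-\mu\nu$. The noise adds $\mu^2P\sigma^2$ to the centralized mean-square error at each step. All limit points of that error therefore lie in
$$
\big[\mu P\sigma^2/(2\delta),\ \mu P\sigma^2/\nu\big].\tag{26}
$$

Put $\boldsymbol z_i=(I-\mathcal P)\boldsymbol w_i$ and $\boldsymbol\Delta_i=\mathcal P\boldsymbol w_i-\boldsymbol w_i^c$. After the first iteration,
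$$
\|\boldsymbol\Delta_i\|\le(1-\mu\nu)\|\boldsymbol\Delta_{i-1}\|+\mu\delta\|\boldsymbol z_{i-1}\|,\qquad
\boldsymbol z_i=\mathcal D\big(\boldsymbol z_{i-1}-\mu\nabla J(\boldsymbol w_{i-1})+\mu\boldsymbol s_i\big).
$$
Let $e=\limsup|\!|\!|\boldsymbol w_i-\boldsymbol w_i^c|\!|\!|$ and $Z=\limsup|\!|\!|\boldsymbol z_i|\!|\!|$. We iterate both recursions and use (11), (26), independence of the noise, and $\|\nabla J(w)\|\le\delta\|w-w^o\|$. This gives
$$
e\le(1+\chi)Z\le2\chi Z,\qquad Z\le\mu a\delta\Big(e+\sigma\sqrt{\mu P/\nu}\Big)+\mu\sigma\sqrt a .
$$
The loop gain $2\chi\mu a\delta$ is at most $1/2$. The same estimates hold for maxima over finite horizons, up to additive constants due to the initial state, so $e$ is finite. It follows that
$$
e\le4\chi\mu\sigma\sqrt{aP}\,\big(1+\sqrt{\mu a\delta\chi}\big)\le6\chi\mu\sigma\sqrt{aP}.
$$
Squaring and using the lower endpoint in (26) gives (18). ∎

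## Appendix D. Approximation on an arc

The auxiliary notation in Appendices D and E is local to each.

**Lemma 3** (Undetectable frequencies). *Let $1<t<1/c$ and $|j|\le tR$. On $|\vartheta|\le\pi\alpha$, the function $e^{\mathrm ij\vartheta}$ is uniformly within $2tR\,e^{-2RE(t)}$ of a trigonometric polynomial of degree at most $R$.*

*Proof.* It suffices to treat $j>R$. Let $w,w'$ be the roots of $cw^2+(1-z)w-cz=0$. Then $w+w'=(z-1)/c$ and $ww'=-z$, so $F_k(z)=w^k+w'^k$ is a polynomial in $z$. For $z=e^{\mathrm i\vartheta}$ on the arc, the roots are
$$
\frac{e^{\mathrm i\vartheta/2}}c\left(\mathrm i\sin\frac\vartheta2\pm\sqrt{c^2-\sin^2\frac\vartheta2}\right).
$$
Both have modulus one, so $|F_k|\le2$ there.

Let $b(\zeta)=(c+\zeta)/(1+c\zeta)$. The quadratic equation gives $z=w\,b(1/w)$ and $w'=-b(1/w)$. Expand $b(\zeta)^{j+R}=\sum_\ell\beta_\ell\zeta^\ell$. As $w\to\infty$, we have $z\sim cw$, the root $w'$ stays bounded, and
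$$
z^{j+R}-\sum_{\ell=0}^{j-R-1}\beta_\ell F_{j+R-\ell}(z)=O(|w|^{2R}).
$$
The left side is therefore a polynomial in $z$ of degree at most $2R$. After division by $z^R$, it approximates $z^j$ on the arc with error at most $2\sum_{\ell<j-R}|\beta_\ell|$.

For $v\ge0$, let $u=\operatorname{arsinh}(c^{-1}\sinh v)$ and $\varrho=e^{-u-v}$. Then $\max_{|\zeta|=\varrho}|b(\zeta)|=b(\varrho)=e^{v-u}$. For $\ell<j-R$, Cauchy's estimate gives
$$
|\beta_\ell|\le e^{(v-u)(j+R)+(u+v)(j-R)}\le e^{-2R(u-tv)} .
$$
Choose the maximizer $v$ in (19). ∎

## Appendix E. A nonnegative local filter

**Lemma 4** (Matching filter). *Fix $1<t<1/c$, let $R,L$ be as in Theorem 4, and put $y_j=\sin^2(\pi j/L)$. For large $R$, there is a real polynomial $f$ of degree at most $\alpha L/2$ such that:*

1. *$f(y_j)=0$ for $|j|\le R$;*
2. *$0<f(y_j)\le1$ for $R<|j|\le L/2$;*
3. *$f(y_j)\ge e^{-2RE(t)-o(R)}$ uniformly for $tR\le|j|\le L/2$.*

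*Proof.* **Change of variable.** Choose $r\in\{\lfloor\alpha L/2\rfloor-1,\lfloor\alpha L/2\rfloor\}$ so that $r-R-1$ is even. Define $a\in(y_R,1)$ by
$$
\sum_{k=0}^R\sqrt{\frac{1-y_k}{a-y_k}}=r.\tag{27}
$$
The left side decreases from infinity to $R+1$, so $a$ exists. At $a=(\pi RT/L)^2$ with fixed $T>1$, the left side divided by $L$ tends to $\pi^{-1}\arcsin(1/T)$. By monotonicity, the solution of (27) satisfies
$$
a=(\pi R/L)^2\big(T^2+o(1)\big),\qquad T=1/c.\tag{28}
$$

Set $y=a-(1-a)(w+w^{-1}-2)/4$. The unit circle maps onto $[a,1]$, and $w=e^{-2\tau}$ maps to $a-(1-a)\sinh^2\tau$. For $0\le k\le R$, let $w_k=e^{-2\tau_k}\in(0,1)$ correspond to $y_k$. Then (27) reads
$$
\sum_k\coth\tau_k=\sum_k\frac{1+w_k}{1-w_k}=r.\tag{29}
$$
Let $H(w)=\prod_{k=0}^R(1-w_kw)$. The product $H(w)H(1/w)$ is a positive multiple of $\prod_k(y-y_k)$.

**Placement of the other zeros.** By (29), the even function
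$$
\frac1{2\pi}\left(r-\sum_k\frac{1-w_k^2}{|1-w_ke^{\mathrm i\vartheta}|^2}\right),\qquad|\vartheta|\le\pi,
$$
takes values in $[0,r/(2\pi)]$. Its integral is $r-R-1$. Let $\vartheta_\ell$ be the points where its cumulative integral equals $\ell-\frac12$, for $1\le\ell\le r-R-1$. These points are symmetric about zero and satisfy $\pi/r\le|\vartheta_\ell|<\pi$. The polynomial $S(w)=\prod_\ell(1-we^{-\mathrm i\vartheta_\ell})$ is therefore real, and it is positive on the real line.

For $|w|<1$, Poisson's formula shows that the integral of $\log|1-we^{-\mathrm i\vartheta}|$ against this density is $-\log|H(w)|$. The cumulative integral and the counting function of the $\vartheta_\ell$ differ by at most $1/2$. The integrand has total variation $2\log\frac{1+|w|}{1-|w|}$. Integration by parts gives
$$
\big|\log|S(w)H(w)|\big|\le\log\frac{1+|w|}{1-|w|}.
$$
Let $\varrho=1-r^{-3}$. For $|w|\le1$, (29) gives $\big|\log|H(w)/H(\varrho w)|\big|\le(1-\varrho)r\le1$. Hence
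$$
(6r^3)^{-1}\le|H(w)S(\varrho w)|\le6r^3,\qquad|w|\le1.\tag{30}
$$

**The filter.** Define
$$
f(y)=(6r^3)^{-2}H(w)H(1/w)S(\varrho w)S(\varrho/w).
$$
This expression is invariant under $w\mapsto1/w$, so it is a real polynomial of degree $r$ in $y$. It vanishes at $y_0,\dots,y_R$. By (30), it lies between $(6r^3)^{-4}$ and $1$ on $[a,1]$.

For $y_R<y<a$, write $w=e^{-2\tau}$ with $0<\tau<\tau_R$. Then
$$
f(y)=\left(\frac{H(w)S(\varrho w)}{6r^3}\right)^2e^{\psi(\tau)}\prod_\ell\frac{|w-\varrho e^{-\mathrm i\vartheta_\ell}|}{|1-\varrho we^{-\mathrm i\vartheta_\ell}|},\tag{31}
$$
where
$$
\psi(\tau)=2r\tau-\sum_{k=0}^R\log\frac{\sinh(\tau_k+\tau)}{\sinh(\tau_k-\tau)} .
$$
In each factor of the product in (31), the squared denominator exceeds the squared numerator by $(1-\varrho^2)(1-w^2)\in[0,2r^{-3}]$. The squared numerator is at least $\varrho^2\sin^2(\pi/r)\ge2r^{-2}$. The product thus lies in $[e^{-1/2},1]$.

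Moreover, $\psi(0)=0$, and $\psi'\le0$ by (29) and the convexity of $\coth$. This proves assertion 2. If $\tau_*$ corresponds to $y_*=\sin^2(\pi tR/L)$, it also shows that
$$
f(y)\ge e^{-1/2}(6r^3)^{-4}e^{\psi(\tau_*)},\qquad y_*\le y\le1.\tag{32}
$$

**The exponent.** Put $b=\sqrt{T^2-t^2}$. By (28), uniformly in $k$,
$$
\tau_k=\frac{\pi R}L\Big(\sqrt{T^2-(k/R)^2}+o(1)\Big),\qquad\tau_*=\frac{\pi R}L\big(b+o(1)\big).
$$
Since $t>1$, the resulting Riemann sums have a continuous integrand, and
$$
\frac{\psi(\tau_*)}R\to\Psi\triangleq\pi\alpha b-\int_0^1\log\frac{\sqrt{T^2-x^2}+b}{\sqrt{T^2-x^2}-b}\,dx .
$$
Using $2\arcsin(1/T)=\pi\alpha$, we find
$$
\frac{d\Psi}{db}=-2b^2\int_0^1\frac{dx}{(t^2-x^2)\sqrt{T^2-x^2}}=-\frac{2b}t\operatorname{artanh}\frac b{t\sqrt{T^2-1}} .
$$
Since $db/dt=-t/b$, comparison with (20) gives $d\Psi/dt=-2E'(t)$. Both $\Psi$ and $E$ vanish at $t=T$, so $\Psi=-2E(t)$. Assertion 3 now follows from (32) and $\log r=o(R)$. ∎

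## Appendix F. Proof of Theorem 4

Throughout, $t\in(1,1/c)$ is fixed before the limit is taken. Note that $N=e^{o(R)}$.

**Lower bounds.** In angular coordinates, each neighborhood lies in a product of arcs of half-width $\pi\alpha$. Translate the approximants of Lemma 3 and multiply them over the $d$ coordinates. For every normalized Fourier vector $e_j$ with $\|j\|_\infty\le tR$, and every agent $k$, this gives
$$
\|\Pi_ke_j\|\le\big(1+2tRe^{-2RE(t)}\big)^d-1 .
$$
Among these vectors, $n=(2\lfloor tR\rfloor+1)^d-P$ are orthogonal to $\mathcal R(\mathcal U)$. Bounding the trace of $\mathcal T$ on their span gives $\eta_n\le e^{-2RE(t)+o(R)}$. Also, $1+n/P\to t^d$.

If $E(t)>s$, then (9) gives $\Xi_H^\star\ge(1-o(1))n$. If $E(t)>3s/2$, then (10) gives $\Xi^\star\ge(1-o(1))n$. Let $t$ increase to $G(s)$ or to $G(3s/2)$, respectively. When that value is one, the required bound is just $\Xi\ge0$.

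**Hermitian upper bound.** Take $t>G(s)$, so that $E(t)<s$. With $f$ from Lemma 4, let $\mathcal F$ be the symmetric convolution whose eigenvalue at frequency $j$ is $d^{-1}\sum_{a=1}^df(y_{j_a})$. It acts along the coordinate axes with range at most $\alpha L/2$, so it is local. It satisfies $0\le\mathcal F\le I$ and has kernel $\mathcal R(\mathcal U)$. Hence $\mathcal A=I-\mathcal F$ is admissible.

An eigenvalue $\lambda>0$ of $\mathcal F$ contributes at most $\min\{1,2\mu/\lambda\}$ to (6). Frequencies with $R<\|j\|_\infty<tR$ therefore contribute at most $(t^d-1+o(1))P$. The remaining frequencies contribute at most $\mu e^{2RE(t)+o(R)}=o(1)$. Let $t\downarrow G(s)$.

**General upper bound.** Take $t>G(3s/2)$. Choose $\alpha'<\alpha$ so close to $\alpha$ that the corresponding function in (19) satisfies $E_{\alpha'}(t)<3s/2$. Construct $\mathcal F$ as above with $\alpha'$ in place of $\alpha$.

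Fix an integer $b>4\sqrt d/(\alpha-\alpha')$, and partition the torus into $b^d$ boxes of nearly equal sides. Regard each box as one agent whose parameter collects those of its members. Connect two boxes if all pairs of their members are neighbors. For large $R$, this network has the following properties.

- Each box is a clique. Every matrix that is local for the boxes is therefore local for the original agents.
- Points at distance at most $\alpha'L/2$ lie in equal or adjacent boxes. Hence the network of boxes is connected, and $\mathcal F$ is local for it.
- Each box has at least $5b^{3d}P$ members, because $R/L\to0$.

Let $\mathcal T'$ and $\eta_n'$ refer to the network of boxes. Lemma 1 gives $\mathcal T'\ge\mathcal F^2$. In particular $\eta_1'>0$, so Assumption 2 holds.

Let $n-1$ be the number of frequencies with $R<\|j\|_\infty<tR$. By Lemma 4, $\eta_n'\ge e^{-2RE_{\alpha'}(t)-o(R)}$. The quantity (6) does not depend on how the coordinates are grouped, so Theorem 2(b) gives
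$$
1+\frac{\Xi^\star(\mu)}P\le1+\frac{n-1}P+10^6b^{7d}\mu\,(\eta'_n)^{-2/3}=t^d+o(1).
$$
Letting $t\downarrow G(3s/2)$ completes the proof. ∎

## References

[1] R. Nassif, S. Vlaski, and A. H. Sayed, "Adaptation and learning over networks under subspace constraints – Part I: Stability analysis," arXiv:1905.08750, 2019.

[2] R. Nassif, S. Vlaski, and A. H. Sayed, "Adaptation and learning over networks under subspace constraints – Part II: Performance analysis," arXiv:1906.12250, 2019.

[3] S. Barbarossa, G. Scutari, and T. Battisti, "Distributed signal subspace projection algorithms with maximum convergence rate for sensor networks with topological constraints," in *Proc. IEEE ICASSP*, 2009.

[4] P. Di Lorenzo, S. Barbarossa, and S. Sardellitti, "Distributed signal processing and optimization based on in-network subspace projections," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[5] S. Wadehra, R. Nassif, and S. Vlaski, "Exact subspace diffusion for decentralized multitask learning," arXiv:2304.07358, 2023.

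[6] D. Romero, S. Mollaebrahim, B. Beferull-Lozano, and C. Asensio-Marco, "Fast graph filters for decentralized subspace projection," arXiv:2011.07579, 2020.

[7] S. Mollaebrahim and B. Beferull-Lozano, "Designing asymmetric shift operators for decentralized subspace projection," arXiv:2002.08689, 2020.

[8] G. Bianchin, M. Vaquero, J. Cortés, and E. Dall'Anese, "k-dimensional agreement in multiagent systems," arXiv:2208.08999, 2022.

[9] L. Xiao, S. Boyd, and S.-J. Kim, "Distributed average consensus with least-mean-square deviation," *J. Parallel Distrib. Comput.*, vol. 67, 2007.

[10] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," arXiv:1112.4011, 2011.

[11] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, vol. 10, 2000.

[12] F. Chen, L. Lovász, and I. Pak, "Lifting Markov chains to speed up mixing," in *Proc. ACM STOC*, 1999.

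[13] Z. Zhang and H. Zha, "Principal manifolds and nonlinear dimensionality reduction via tangent space alignment," *SIAM J. Sci. Comput.*, vol. 26, 2004.

[14] S. J. Gortler, C. Gotsman, L. Liu, and D. P. Thurston, "On affine rigidity," arXiv:1011.5553, 2010.

[15] O. J. M. Smith, "Closer control of loops with dead time," *Chem. Eng. Prog.*, vol. 53, 1957.

[16] B. Adcock and D. Huybrechs, "On the resolution power of Fourier extensions for oscillatory functions," arXiv:1105.3426, 2011.

[17] V. Totik, *Weighted Approximation with Varying Weight*, Lecture Notes in Mathematics 1569. Springer, 1994.
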